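# Sparse Orthonormal Transforms Over Gaussian Vectors: A Short Proof With Traces

Claude

*Autonomous unpublished manuscript*

***Abstract*— A sparse orthonormal transform (SOT) minimizes the expected sum of squared approximation error and an $\ell_0$ penalty on the coefficients. Sezer, Guleryuz, and Altunbasak showed that over zero-mean Gaussian vectors the SOT reduces to the Karhunen–Loève transform (KLT). We give a short, self-contained proof of their theorem, including its uniqueness statement. The proof bounds the cost of every orthonormal transform by the expected trace of a single matrix. It uses no majorization, no convexity theorem, and no differentiation of Gaussian integrals. For every covariance matrix and every positive penalty, it shows that the minimizers are exactly the orthonormal eigenbases of the covariance. With a positive penalty and distinct eigenvalues, the Gaussian SOT is therefore unique up to the order and signs of its columns.**

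***Index Terms*— Sparse orthonormal transforms, Karhunen–Loève transform, nonlinear approximation, hard thresholding, trace inequalities.**

## I. Introduction

Transform coders represent a signal by a few of its coefficients in a chosen basis. If the positions of the retained coefficients are fixed in advance, the best orthonormal basis in mean square is the KLT. If they may depend on the signal, other bases can do much better. Sezer, Guleryuz, and Altunbasak [8] defined the SOT as the best orthonormal basis when each retained coefficient is charged a price $\lambda$. Their main theorem [8, Proposition 1] says that over zero-mean Gaussian vectors the KLT remains optimal. It also says that the KLT is the only optimum when the covariance eigenvalues are distinct and $\lambda$ lies strictly between zero and the expected signal energy.

The earlier proofs known to us write the cost as $\sum_i f(\sigma_i^2)$, where the $\sigma_i^2$ are the coefficient variances. They then apply the principle that the KLT minimizes every such sum with $f$ concave. Akkarakaran and Vaidyanathan [1] developed this principle for filter banks, with applications that include subband thresholding for denoising. A related Gaussian optimality theorem for scale-invariant quantizers appears in [4].

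These proofs are of two kinds. The first is analytic. The proof in [8] derives the principle from Jensen's inequality, expresses $f$ through truncated Gaussian integrals, and differentiates twice to show that $f$ is strictly concave.

The second kind uses majorization, and the shortest instance we know is due to Gao, Ji, and Liu [3, proof of Lemma 4]. They represent each coefficient as a multiple of a standard normal variable $z$ and note that $t\mapsto\max(tz^2-\lambda,0)$ is convex for each $z$. Schur's majorization theorem and Karamata's inequality then yield an inequality equivalent to the optimality half of the theorem. Uniqueness is not needed in [3] and is not treated there.

In this paper we keep the thresholding reduction of [8] and the variable $z$ of [3], but dispense with both $f$ and the general principle. This simplifies three points.

- *Optimality:* The cost of a basis vector is the expected minimum of two quadratic forms. We write down a third quadratic form that lies below both. Its sum over an orthonormal basis is a trace, and so does not depend on the basis.
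- *Uniqueness:* The two identities that give the lower bound also show when it is strict. No proof of strict concavity is required.
- *Degenerate Covariances:* Zero and repeated eigenvalues need no separate argument. In particular, there is no reduction to the positive definite case.

Section II-A gives the definitions, and Section II-B states the theorem and compares the proofs. Section II-C derives a consequence for Gaussian mixtures with common axes, and Section III concludes. The entire proof of the theorem, starting from the definition of the cost, is in Appendix I.

## II. Sparse Orthonormal Transforms

### A. Preliminaries

Let $x$ $(N\times1)$ be a real random vector. We write $E[.]$ for expectation, $Tr[.]$ for trace, $\mathbf 1$ for the identity matrix, and $a_+=\max(a,0)$. An orthonormal transform is a real matrix $\mathbf G$ $(N\times N)$ with $\mathbf G^T\mathbf G=\mathbf 1$. Its columns are denoted $g_1,\dots,g_N$. The following notions are those of [8].

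*Definition 1 (Cost and SOT):* For $\lambda\ge0$, the nonlinear approximation cost of $\mathbf G$ is

$$\mathcal C_{\mathcal N}(\mathbf G,\lambda)=E\Big[\min_{\alpha\in\mathbb R^N}\{\|x-\mathbf G\alpha\|^2+\lambda\|\alpha\|_0\}\Big],\tag{1}$$

where $\|\alpha\|_0$ counts the nonzero entries of $\alpha$. An SOT at level $\lambda$ is a minimizer of (1) over orthonormal transforms.

*Remark:* Reordering the columns of $\mathbf G$ or changing their signs leaves (1) unchanged, so uniqueness can hold only up to these operations. At $\lambda=0$ every orthonormal transform has cost zero.

*Definition 2 (KLT):* Suppose $x$ has zero mean and covariance $\mathbf K=E[xx^T]$. A KLT is an orthonormal transform $\mathbf P$ whose columns $p_1,\dots,p_N$ are eigenvectors of $\mathbf K$, in any order. With $d_j\ge0$ the corresponding eigenvalues,

$$\mathbf K=\sum_{j=1}^N d_j\,p_jp_j^T,\qquad \mathbf 1=\sum_{j=1}^N p_jp_j^T.\tag{2}$$

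### B. SOT Over Gaussian Vectors

*Proposition 1 (Gaussian SOTs Are KLTs):* Let $x$ be a zero-mean Gaussian vector with covariance $\mathbf K$, possibly singular, and let $\mathbf P$ be a KLT. For every $\lambda\ge0$ and every orthonormal transform $\mathbf G$,

$$\mathcal C_{\mathcal N}(\mathbf G,\lambda)\ge\mathcal C_{\mathcal N}(\mathbf P,\lambda).\tag{3}$$

For $\lambda>0$, equality holds if and only if every column of $\mathbf G$ is an eigenvector of $\mathbf K$. In particular, if the eigenvalues are distinct, then at every level $\lambda>0$ the SOT equals $\mathbf P$ up to the order and signs of its columns.

*Proof:* See Appendix I. ∎

*Remark:* This contains [8, Proposition 1], where uniqueness is stated for distinct eigenvalues and $0<\lambda<E[x^Tx]$.

*Discussion:* The proof caps the eigenvalues of $z^2\mathbf K$ at $\lambda$, which gives a matrix $\mathbf M$ lying below both $z^2\mathbf K$ and $\lambda\mathbf 1$. Every orthonormal transform therefore costs at least $E[Tr[\mathbf M]]$, and the KLT costs exactly that. A column that mixes two different eigenvalues incurs an excess whenever $\lambda/z^2$ falls between them.

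The ingredients have classical precedents. Capping eigenvalues at a common level is the reverse water-filling of Gaussian rate-distortion theory [2]. Bounding a decision cost by the trace of a common lower bound of several matrices is a standard device in quantum detection [9]. For fixed $z$, the resulting inequality is a special case of the concavity principle. The point here is that this case can be checked by inspection and already suffices for the whole theorem, including uniqueness. Table I lists what each proof uses after the cost has been reduced to the individual coefficients.

**TABLE I. Ingredients of the Three Proofs**

| Proof | Optimality | Uniqueness |
|---|---|---|
| [8] | Integral formula for $f$, two differentiations, Jensen's inequality, invariance of the trace | $f''<0$ and the equality case of Jensen's inequality |
| [3] | Convexity of an expectation, Schur's theorem, Karamata's inequality | Not treated |
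| Appendix I | Two sums of nonnegative terms, invariance of the trace | One positive term in each of the same sums |

*Remark:* The cost (1) penalizes the number of retained coefficients. Fixing that number for every realization gives a different problem, for which Mallat and Zeitouni [7] conjectured that the KLT is again optimal. Approximate versions are proved in [3] and [6]. That problem depends on the joint law of the coefficients, and we make no claim about it.

### C. SOT Over Gaussian Mixtures With Common Axes

By conditioning, Proposition 1 also determines the SOT of some non-Gaussian vectors. Mixtures of the following kind were studied for high-rate transform coding by Jana and Moulin [5].

*Corollary 2:* Let $\mathbf P$ be an orthonormal transform and let

$$x=\sum_{j=1}^N v_j^{1/2}w_j\,p_j,$$

where the $w_j$ are independent standard normal variables and $v=(v_1,\dots,v_N)$ is a nonnegative random vector independent of $(w_1,\dots,w_N)$. Then $\mathbf P$ is an SOT at every level $\lambda\ge0$. If $\lambda>0$ and $Pr(v_j\ne v_k)>0$ for all $j\ne k$, it is the only SOT up to the order and signs of its columns.

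*Proof:* Given $v$, the vector $x$ is zero-mean Gaussian with covariance $\sum_jv_jp_jp_j^T$. By Proposition 1, the conditional cost of any orthonormal $\mathbf G$ is at least that of $\mathbf P$. Both costs lie in $[0,N\lambda]$, and averaging over $v$ gives optimality.

Suppose a column of $\mathbf G$ has nonzero components along $p_j$ and $p_k$ with $j\ne k$. Whenever $v_j\ne v_k$, this column is not an eigenvector of the conditional covariance. Under the additional hypotheses, the conditional inequality is then strict with positive probability, so $\mathbf G$ is not an SOT. ∎

*Remark:* Two examples in [8, Section II-E] have this form. The rotated Laplacian corresponds to independent exponential variables $v_1,v_2$ of mean one. The rotated Gaussian mixture corresponds to $v=(4,1/4)$ or $(1/4,4)$ with equal probability. The optimal axes found there by plotting the cost at $\lambda=4$ are thus the unique optimal axes for every $\lambda>0$.

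## III. Conclusion

For zero-mean Gaussian vectors, the optimality of the KLT under the $\ell_0$-penalized cost follows from the invariance of one trace. For a positive penalty, the slack in the same bound identifies all minimizers, whatever the rank of the covariance or the multiplicities of its eigenvalues. Gaussianity enters through two facts only. Every coefficient is distributed as its standard deviation times one fixed variable $z$, and $z^2$ falls in every nonempty open subinterval of $(0,\infty)$ with positive probability.

## Appendix I
## Proof of Proposition 1

Since $\|x-\mathbf G\alpha\|^2=\sum_i(g_i^Tx-\alpha_i)^2$, the minimization in (1) separates over coordinates. The best $\alpha_i$ is either $0$ or $g_i^Tx$, at a cost of $\min((g_i^Tx)^2,\lambda)$. Let $z$ be a standard normal scalar. As $g_i^Tx$ is zero-mean Gaussian with variance $g_i^T\mathbf Kg_i$, its square has the law of $z^2g_i^T\mathbf Kg_i$. Taking expectations term by term gives

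$$\mathcal C_{\mathcal N}(\mathbf G,\lambda)=E\Big[\sum_{i=1}^N\min(z^2g_i^T\mathbf Kg_i,\ \lambda)\Big].\tag{4}$$

Set $\mathbf M=\sum_j\min(z^2d_j,\lambda)\,p_jp_j^T$. By (2) and $g_i^Tg_i=1$,

$$z^2g_i^T\mathbf Kg_i-g_i^T\mathbf Mg_i=\sum_{j=1}^N(z^2d_j-\lambda)_+\,(p_j^Tg_i)^2\ \ge0,\tag{5}$$

$$\lambda-g_i^T\mathbf Mg_i=\sum_{j=1}^N(\lambda-z^2d_j)_+\,(p_j^Tg_i)^2\ \ge0.\tag{6}$$

The $i^{th}$ minimum in (4) is therefore at least $g_i^T\mathbf Mg_i$, and

$$\mathcal C_{\mathcal N}(\mathbf G,\lambda)\ \ge\ E\big[Tr[\mathbf G^T\mathbf M\mathbf G]\big]=E\big[Tr[\mathbf M]\big]=\mathcal C_{\mathcal N}(\mathbf P,\lambda),\tag{7}$$

where the last equality is (4) for $\mathbf P$. This proves (3).

Now let $\lambda>0$. If some $g_i$ is not an eigenvector of $\mathbf K$, it has nonzero components along two columns $p_k,p_l$ with $d_k<d_l$. The event

$$z^2d_k<\lambda<z^2d_l$$

has positive probability, since it asks $\lambda/z^2$ to lie in the interval $(d_k,d_l)\subset(0,\infty)$. On this event, term $l$ of (5) and term $k$ of (6) are both positive. The $i^{th}$ minimum in (4) then exceeds $g_i^T\mathbf Mg_i$, so the inequality in (7) is strict.

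Conversely, if every $g_i$ is an eigenvector, the numbers $g_i^T\mathbf Kg_i$ are the $d_j$ in some order, and (4) gives equality. When the $d_j$ are distinct, the only unit eigenvectors are the $\pm p_j$, which gives the last assertion. ∎
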